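\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bz}{\mathbf z}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{\bf Efficient Multi-Source Prediction-Powered Inference under Unknown Transformations}
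\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-source prediction-powered inference shrinks a confidence region with the help of several unlabeled datasets. Its known guarantee is optimality among simplex weights, for a fixed number of large sources that follow the target distribution or can be aligned with it up to a negligible error. We let each source be distorted by its own unknown element of an arbitrary Polish group, and we place no condition on the number of sources or their sizes. Our estimator uses U-statistics with invariant kernels, so no transformation is ever estimated. We prove that it is asymptotically normal, with a covariance matrix given by the resolvent of an information operator. Neither the covariate distribution nor the regression function needs to be smooth. When the total unlabeled sample size is at most of the order of the labeled one, we prove a matching lower bound for all regular estimators under least favorable transformations. These may depend on a source's own data, and for amenable groups they need not. For affine groups and finitely many large sources, the bound holds at every fixed transformation, identifiable or not, and we compute it explicitly.
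\end{abstract}

\section{Introduction}

Labels are often scarce where covariates are plentiful. Prediction-powered inference \citep{ppi,ppipp} exploits this by averaging a function of the covariates over an unlabeled sample and subtracting its average over the labeled sample. The difference has mean zero and can absorb part of the noise of the classical estimator. Unlabeled data, however, usually come from other laboratories, devices or batches. Each may use its own calibration or normalize its data before releasing them, and many may be small. The difference of averages then no longer has mean zero.

\citet{mppi} proposed multi-source prediction-powered inference (MPPI). Their main result, Theorem~2, gives asymptotic normality with the covariance of the best simplex weight vector. It assumes that this vector is unique, that the number of sources is fixed, and that every source follows the target distribution and has a size proportional to the labeled sample size $n$. Their Theorem~5 extends the result to sources linked to the target by transport maps, provided that estimating the maps biases the score by only $o_p(n^{-1/2})$. Even a sample mean used to estimate a translation errs by order $n^{-1/2}$.

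Stronger optimality results are available when no unknown transformation is present. \citet{sada} and \citet{yu} use matrix weights, and \citet{multippi} allocate a budget among predictors. The semiparametric bound for homogeneous data goes back to \citet{rrz}; see \citet{ji} and \citet{leekim} for prediction-powered versions. \citet{berrett} and \citet{huang} obtain efficient estimators when the sources record different subsets of the variables. Under heterogeneity, efficiency theory covers sources that share conditional distributions with the target \citep{liluedtke,graham}, finitely many parameters \citep{hu}, or conditional functionals \citep{xu}, while \citet{zhang} discard sources whose moments differ from the target's. To our knowledge, the following question has not been answered.

\textit{How small can the confidence region be made when every source, however small, has passed through its own unknown transformation?}

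We answer it with a method that we call invariant MPPI (IMPPI). Take a function of $m$ observations that is unchanged when one transformation is applied to all of them. Its U-statistic has the same expectation in every dataset, so the difference between the target and source values has mean exactly zero. We combine a slowly growing number of these differences and show that they carry all the usable information.

Our contributions are as follows. First, Theorems~\ref{th:clt} and~\ref{th:main} give asymptotic normality with an explicit covariance $\Sigma_n^*$, for every group and every configuration of source sizes. In the setting of Theorem~2 of \citet{mppi} they need fewer assumptions and give a covariance that is no larger and, apart from an explicit equality case, smaller. Second, Theorem~\ref{th:lower} replaces optimality within a weighting class by optimality among all regular estimators, again for every group. Third, Theorem~\ref{th:affine} determines exactly what an unknown affine transformation destroys. Depending on the covariate distribution, this ranges from none of the gain to all of it.

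Several ingredients are borrowed. Correcting an estimator by estimators of zero follows \citet{chenchen}, and reaching efficiency with a growing set of moments follows \citet{newey}. For trivial groups our bound is in substance that of \citet{berrett}, the closest earlier efficiency result. Conditioning a score on a maximal invariant is the idea of \citet{hallin}; see also \citet{hoff}. The coupling behind Theorem~\ref{th:lower} is the shift-coupling of \citet{thorisson}, whose dual form is studied by \citet{jaffe}.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:general} gives the method and its theory for general groups, Section~\ref{sec:affine} treats affine groups, and Section~\ref{sec:disc} discusses limitations. Technical lemmas and proofs are in the appendices.

\section{Model Setup}\label{sec:setup}

The target dataset consists of $n$ independent copies $O_1,\dots,O_n$ of $O=(X,Y)\sim\cP$. The parameter $\theta^*=\theta(\cP)$ minimizes $\E\ell_\theta(O)$ over a convex set $\Theta\subset\R^p$, where the loss is convex in $\theta$. Write $\psi=\nabla\ell_{\theta^*}$ and $\bA=\E\nabla^2\ell_{\theta^*}(O)$. Let $\wh\theta^{(0)}$ be the classical estimator, which minimizes the empirical target risk. All sample spaces are standard Borel.

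There are $S$ sources, and source $s$ has a known type $\tau(s)$ from a fixed finite list. A type $\tau$ consists of a measurable map $\pi_\tau$ from the covariate space to a space $\cZ_\tau$ and a Polish group $G_\tau$ with a Borel action on $\cZ_\tau$. Behind source $s$ are $N_s$ latent independent draws $O_i^{(s)}=(X_i^{(s)},Y_i^{(s)})$ from $\cP$. We observe only
\[
g_sZ_1^{(s)},\dots,g_sZ_{N_s}^{(s)},\qquad Z_i^{(s)}=\pi_{\tau(s)}(X_i^{(s)}),
\]
where $g_s\in G_{\tau(s)}$ is unknown. The datasets are mutually independent. The element $g_s$ may be nonrandom. More generally, it may be drawn from any conditional distribution given $Z_1^{(s)},\dots,Z_{N_s}^{(s)}$, as when a source standardizes its own data. We call this conditional distribution a \emph{transformation rule}. Limits are taken as $n\to\infty$, and $S$, the sizes $N_s$, the types $\tau(s)$ and the rules may depend on $n$ in any way.

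The homogeneous setting has trivial groups and $\pi_\tau(x)=x$. A known transport map reduces to this case. A domain shift whose map is known only to lie in a group has transport map $g_s^{-1}$. Examples are translations, rotations, all invertible affine maps, and coordinatewise increasing homeomorphisms. Taking $\pi_\tau$ to be a vector of pretrained predictors describes a source that releases only pseudo-labels, on an unknown scale.

Let $L_0^2$ be the space of centered square-integrable functions of $O$, with inner product $\langle\cdot,\cdot\rangle$. For bounded $h\in L_0^2$ and large $n$, put $d\cP_{n,h}=(1+n^{-1/2}h)\,d\cP$. ``Under $\cP_{n,h}$'' means that all target and latent observations have this law. Given a sequence of rules, an estimator $\wt\theta$ is \emph{regular with covariance $\Sigma$} if $\sqrt n\{\wt\theta-\theta(\cP_{n,h})\}$ has the same limit law under $\cP_{n,h}$ for all such $h$, and this law has covariance matrix $\Sigma$. We write $\preceq$ for the Loewner order.

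\section{IMPPI under General Transformations}\label{sec:general}

\subsection{Methodology}

A \emph{kernel} of type $\tau$ and degree $m$ is a bounded symmetric Borel function $k$ on $\cZ_\tau^m$ such that
\[
k(gz_1,\dots,gz_m)=k(z_1,\dots,z_m)\quad\text{for all }g\in G_\tau .
\]
Through $\pi_\tau$ it is also a function of $O_1,\dots,O_m$. A pretrained predictor $f$ yields kernels directly. For location--scale maps, for instance, standardize the $m$ points by their own means and standard deviations, and average a clipped coordinate of $\nabla\ell_\theta(x,f(x))$ over the standardized points, at any fixed $\theta$.

Let $U^{(s)}k$ be the average of $k$ over the $m$-subsets of dataset $s$, where $s=0$ is the target. Define
\begin{equation}\label{eq:contrast}
\Lambda_n(\tau,m)=\frac1n\sum_{\substack{s:\,\tau(s)=\tau\\ N_s\ge m}}N_s,
\qquad
C(k)=U^{(0)}k-\frac1{n\Lambda_n(\tau,m)}\sum_{\substack{s:\,\tau(s)=\tau\\ N_s\ge m}}N_s\,U^{(s)}k .
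\end{equation}
The \emph{contrast} $C(k)$ does not depend on $g_1,\dots,g_S$, and $\E C(k)=0$.

Fix a dictionary of kernels $k_1,k_2,\dots$ with $|k_j|\le1$, of types $\tau_j$ and degrees $m_j$. Choose $L=L_n\to\infty$ with $L=n^{o(1)}$, for example $L=\log n$. Call $j$ \emph{active} if $j\le L$, $m_j\le L$ and $\Lambda_n(\tau_j,m_j)\ge1/L$, and stack the active contrasts in a vector $\bC$. With $\bar\psi=n^{-1}\sum_i\psi(O_i)$, the weights depend on
\[
\bB=n\cov(\bC,\bar\psi),\qquad \bV=n\cov(\bC).
\]

Both can be estimated from the target sample alone. Put $\wh\psi_i=\nabla\ell_{\wh\theta^{(0)}}(O_i)$. Row $j$ of $\wh\bB$ is the average of $k_j(O_I)\sum_{i\in I}\wh\psi_i^\top$ over the $m_j$-subsets $I$ of the target. Next let $q_{jl}(r)=\E\{k_j(O_I)k_l(O_{I'})\}$ for $|I\cap I'|=r$. On a sample of size $N$, the U-statistics of $k_j$ and $k_l$ have covariance
\begin{equation}\label{eq:overlap}
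\sum_{r\ge1}p_{N,jl}(r)\{q_{jl}(r)-q_{jl}(0)\},
\end{equation}
where $p_{N,jl}(r)$ is the probability that independent uniform subsets of $\{1,\dots,N\}$ of sizes $m_j$ and $m_l$ share $r$ elements. Thus $\bV$ is a known linear function of the $q_{jl}(r)$. We replace each of these by its U-statistic on the target, set negative eigenvalues to zero, and call the result $\wh\bV$.

Let $\wh\bA$ be the empirical Hessian at $\wh\theta^{(0)}$ and $\wh\Omega_0=n^{-1}\sum_i\wh\psi_i\wh\psi_i^\top$. The IMPPI estimator and its covariance estimator are
\begin{align*}
\wh\bW&=(\wh\bV+L^{-1}I)^{-1}\wh\bB, &
\wh\theta&=\wh\theta^{(0)}+\wh\bA^{-1}\wh\bW^\top\bC,\\
\wh\Omega&=\wh\Omega_0-2\wh\bB^\top\wh\bW+\wh\bW^\top\wh\bV\wh\bW, &
\wh\Sigma&=\wh\bA^{-1}\wh\Omega\wh\bA^{-1}.
\end{align*}
If $\wh\Omega$ is not positive definite, we reset $\wh\bW$ to zero. The confidence region is
\[
\mathcal C_\alpha=\{\theta:\ n(\theta-\wh\theta)^\top\wh\Sigma^{-1}(\theta-\wh\theta)\le\chi^2_{p,1-\alpha}\}.
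\]
Each source transmits its size and at most $L$ other numbers. Since $\wh\Omega\preceq\wh\Omega_0$, the volume never exceeds that of the classical Wald region.

\subsection{Theoretical Properties}

Let $\cI_{\tau,m}$ be the $\sigma$-field generated by the variables $k(O_1,\dots,O_m)$, over all kernels of type $\tau$ and degree $m$. Define a self-adjoint operator $0\preceq\Gamma_{\tau,m}\preceq I$ on $L_0^2$ by
\[
\langle h,\Gamma_{\tau,m}h\rangle=\frac1m\var\Big[\E\Big\{\sum_{i=1}^mh(O_i)\,\Big|\,\cI_{\tau,m}\Big\}\Big].
\]
This is the Fisher information per observation, in direction $h$, that survives the transformation in a source of size $m$. With $\psi_a$ the $a$th coordinate of $\psi$, put
\begin{equation}\label{eq:bound}
\cJ_n=\sum_{s=1}^S\frac{N_s}n\,\Gamma_{\tau(s),N_s},\qquad
(\Omega_n^*)_{ab}=\langle\psi_a,(I+\cJ_n)^{-1}\psi_b\rangle,\qquad
\Sigma_n^*=\bA^{-1}\Omega_n^*\bA^{-1}.
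\end{equation}

\begin{assumption}\label{as:loss}
The minimizer $\theta^*$ is unique and interior to $\Theta$, and $\bA$ is positive definite. On a neighborhood of $\theta^*$ the loss is twice continuously differentiable, and its gradient and Hessian are bounded in norm by a square-integrable function of $O$.
\end{assumption}

Assumption~\ref{as:loss} follows from Assumptions~1--3 of \citet{mppi}. It involves only the true-label loss.

\begin{assumption}\label{as:pd}
The smallest eigenvalue of $\Sigma_n^*$ is bounded away from zero.
\end{assumption}

The operator $\cJ_n$ annihilates $\psi-\E(\psi\mid X)$ and has norm at most $\sum_sN_s/n$. Assumption~\ref{as:pd} therefore holds for all sample sizes if $\E\cov(\psi\mid X)$ is positive definite. It also holds if $\cov(\psi)$ is positive definite and $\sum_sN_s=O(n)$, as in \citet{mppi}.

\begin{theorem}\label{th:clt}
Suppose Assumptions~\ref{as:loss} and~\ref{as:pd} hold. For any dictionary, any transformation rules and any bounded $h\in L_0^2$,
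\[
\sqrt n\,\wh\Sigma^{-1/2}\{\wh\theta-\theta(\cP_{n,h})\}\dto\mathcal N(0,I_p)\quad\text{under }\cP_{n,h}.
\]
\end{theorem}

The case $h=0$ is asymptotic normality under $\cP$. The conclusion is uniform over the transformations, because the law of $(\wh\theta,\wh\Sigma)$ does not depend on them. Efficiency needs a rich dictionary.

\begin{assumption}\label{as:dict}
For each $\tau$ and $m$, the constants and the dictionary kernels of type $\tau$ and degree $m$ span a dense subspace of $L^2(\cI_{\tau,m})$.
\end{assumption}

Assumption~\ref{as:dict} can be arranged by the analyst. Suppose the action on each $\cZ_\tau^m$ has a Borel maximal invariant. Take a countable algebra generating the $\sigma$-field of that invariant, and symmetrize its indicators. The resulting dictionary works for every $\cP$. This covers the trivial group, translations (differences), location--scale maps (standardized values), coordinatewise increasing maps (ranks) and all affine maps (the hat matrix with an intercept). For an arbitrary group, fix a probability measure $\mu_0$ on $\cZ_\tau$ and take a countable $L^1(\mu_0^{\otimes m})$-dense subset of the kernels bounded by one. It works whenever the law of $\pi_\tau(X)$ is absolutely continuous with respect to $\mu_0$. In either case, kernels built from pretrained predictors can be listed first.

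\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{as:loss}--\ref{as:dict} hold. For any number of sources, any source sizes, any transformation rules and any bounded $h\in L_0^2$, under $\cP_{n,h}$,
\[
\wh\Sigma-\Sigma_n^*\xrightarrow{p}0
\qquad\text{and}\qquad
\sqrt n\,(\Sigma_n^*)^{-1/2}\{\wh\theta-\theta(\cP_{n,h})\}\dto\mathcal N(0,I_p).
\]
\end{theorem}

Theorem~\ref{th:main} is our main result. It needs no unique optimal weight, no limit for $N_s/n$, and no estimator of $g_s$. The two theorems give the following at once.

\begin{corollary}\label{cor:cover}
Under Assumptions~\ref{as:loss}--\ref{as:dict}, $\Pr(\theta^*\in\mathcal C_\alpha)\to1-\alpha$ and $\det\wh\Sigma=\{1+o_p(1)\}\det\Sigma_n^*$.
\end{corollary}

The volume of $\mathcal C_\alpha$ is a constant times $n^{-p/2}(\det\wh\Sigma)^{1/2}$. We next show that no regular estimator gives a smaller Wald region.

\begin{theorem}\label{th:lower}
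Suppose Assumption~\ref{as:loss} holds, $\sum_sN_s=O(n)$ and $\Sigma_n^*\to\Sigma^*$. There is a sequence of transformation rules under which every estimator that is regular with covariance $\Sigma$ satisfies $\Sigma\succeq\Sigma^*$, and hence $\det\Sigma\ge\det\Sigma^*$. If the groups are locally compact and amenable, these rules can be chosen to draw $g_1,\dots,g_S$ independently of the data.
\end{theorem}

Convergence of $\Sigma_n^*$ can always be obtained along a subsequence. Two consequences concern nonrandom transformations. For every group, the bound applies to each regular estimator whose value is unaffected by the $g_s$. For locally compact amenable groups, such as translations, location--scale maps and rigid motions, it applies to each estimator that is regular with a common limit law under all sequences of nonrandom transformations. Indeed, such convergence is uniform and so survives random mixing.

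\subsection{Theoretical Comparisons among IMPPI, MPPI, and Classic Inference}

Since $\cJ_n\succeq0$, the matrix $\Sigma_n^*$ is at most the classical covariance $\bA^{-1}\cov(\psi)\bA^{-1}$. To compare with MPPI, take the homogeneous setting with $S$ fixed and $N_s/n\to\lambda_s\in(0,\infty)$. Put $\lambda=\sum_s\lambda_s$ and $\mu=\E(\psi\mid X)$. Each $\Gamma_{\tau,m}$ is now conditional expectation given $X$, so $\Omega_n^*$ tends to the familiar bound
\[
\Omega^*=\cov(\psi-\mu)+\cov(\mu)/(1+\lambda).
\]
MPPI with weights $w$ and predictors $f^{(s)}$ has covariance $\bA^{-1}\Omega(w)\bA^{-1}$, where
\[
\Omega(w)=\cov\Big(\psi-\sum_sb_s\Big)+\sum_s\frac{\cov(b_s)}{\lambda_s},
\qquad b_s=w_s\nabla\ell_{\theta^*}(X,f^{(s)}(X)).
\]

\begin{corollary}\label{cor:compare}
In this setting, with $e_s=b_s-\lambda_s\mu/(1+\lambda)$,
\[
\Omega(w)-\Omega^*=\cov\Big(\sum_se_s\Big)+\sum_s\frac{\cov(e_s)}{\lambda_s}.
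\]
Under Assumptions~\ref{as:loss}--\ref{as:dict}, IMPPI therefore has strictly smaller limiting volume than oracle MPPI, unless every $e_s$ is almost surely constant at the oracle weights.
\end{corollary}

The identity follows by substituting for $b_s$ and expanding, since the cross terms cancel. The improvement can be by any factor. In Example~2 of \citet{mppi}, with unit signal variances, noise variance $\sigma^2$ and $n/N_s\to c\le1$, oracle MPPI has variance $\sigma^2+(1+c)/2$, while $\Sigma^*=\sigma^2+2c/(2+c)$.

\begin{example}\label{ex:pairs}
Let $\theta^*=\E Y$ and $Y=X+\varepsilon$, where $X$ is standard exponential and $\varepsilon$ is independent noise of variance $\sigma^2$. There are $S=n$ sources, each holding two covariate values shifted by its own unknown constant. For $k=|z_1-z_2|$, direct calculation gives $n\cov(\bar Y,C(k))=1$ and $n\var C(k)\to4/3+1$. By Lemma~\ref{lem:cr} below, $\limsup\Sigma_n^*\le\sigma^2+4/7$. The classical variance is $\sigma^2+1$.
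\end{example}

In Example~\ref{ex:pairs} the shifts are incidental parameters in the sense of \citet{neyman}. None can be estimated consistently, yet the sources give a first-order gain, and Theorems~\ref{th:main} and~\ref{th:lower} both apply.

\section{IMPPI under Affine Domain Shift}\label{sec:affine}

For a symmetric square-integrable function $k$ of $m$ observations, write
\[
Dk(O_1)=m\{\E(k\mid O_1)-\E k\}
\]
for its H\'ajek projection. Let $\cH_\tau$ be the closure of $\{Dk\}$ over the kernels of type $\tau$ and all degrees, and let $\Pi_\tau$ be the orthogonal projection onto $\cH_\tau$. We regard $\cH_\tau$ as a subspace of $L_0^2(\nu_\tau)$, where $\nu_\tau$ is the law of $\pi_\tau(X)$. Lemma~\ref{lem:mono} shows that $\Gamma_{\tau,m}$ increases to $\Pi_\tau$, for every group. We now compute $\cH_\tau$ for affine groups and strengthen the lower bound.

\begin{assumption}\label{as:affine}
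The number $S$, the types and the nonrandom transformations $g_s$ are fixed, and $N_s/n\to\lambda_s\in(0,\infty)$. Each nontrivial $G_\tau$ is a closed subgroup of the invertible affine maps of $\cZ_\tau=\R^{d_\tau}$, and the corresponding $\nu_\tau$ is not concentrated on a hyperplane.
\end{assumption}

Assumption~\ref{as:affine} asks for neither a density nor moments of $\nu_\tau$. It allows the symmetry group $K_\tau=\{\gamma\in G_\tau:\gamma\nu_\tau=\nu_\tau\}$ to be nontrivial, in which case $g_s$ is not identifiable.

Regard the Lie algebra $\mathfrak g_\tau$ of $G_\tau$ as a space of affine vector fields, and write $\nu(a)=\int a\,d\nu$. Let $\cS_\tau$ be the finite-dimensional space of those $\zeta\in L_0^2(\nu_\tau)$ for which some $v\in\mathfrak g_\tau$ satisfies
\begin{equation}\label{eq:ibp}
\nu_\tau(\zeta a)=\nu_\tau(v\cdot\nabla a)\quad\text{for all }a\in C_c^\infty .
\end{equation}
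This way of expressing finite Fisher information is due to \citet{huber}; \citet{ruckdeschel} develops it for group models.

Call an estimator \emph{fully regular} if its limit law in the definition of regularity stays the same when the $g_s$ are also replaced by nonrandom sequences $g_{s,n}$, as long as the resulting source laws $Q_{s,n}$ have scores. That is, $\sqrt n\,(dQ_{s,n}^{1/2}-dQ_s^{1/2})\to\frac12\zeta_s\,dQ_s^{1/2}$ in $L^2$ for some $\zeta_s$, where $Q_s$ is the true source law. This is the usual notion of regularity in a semiparametric model.

\begin{theorem}\label{th:affine}
Suppose Assumptions~\ref{as:loss} and~\ref{as:affine} hold.
\begin{enumerate}
\item[(i)] For each nontrivial group,
\[
\cH_\tau=\{h\in L_0^2(\nu_\tau):\ h\circ\gamma=h\ \text{for all }\gamma\in K_\tau,\ \ h\perp\cS_\tau\}.
\]
\item[(ii)] We have $\Sigma_n^*\to\Sigma^*$, where $\Sigma^*$ is given by \eqref{eq:bound} with $\sum_s\lambda_s\Pi_{\tau(s)}$ in place of $\cJ_n$. Every fully regular estimator has covariance $\Sigma\succeq\Sigma^*$.
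\end{enumerate}
\end{theorem}

Under Assumptions~\ref{as:pd} and~\ref{as:dict}, IMPPI is fully regular with covariance $\Sigma^*$. It is thus semiparametrically efficient at every transformation. Part (i) identifies two losses, from infinitesimal transformations and from symmetries. For standard normal covariates and the full affine group, only the functions of $\|X\|$ that are uncorrelated with $\|X\|^2$ survive.

\begin{example}\label{ex:location}
Let $\theta^*=\E Y$ and $Y=\beta X+\varepsilon$, with $X$ real and independent noise of variance $\sigma^2$. Suppose the sources have unknown translations. Let $I_X\in(0,\infty]$ be the Fisher information of $X$ for location. The projection of $X-\E X$ onto $\cS_\tau$ has squared norm $1/I_X$, so
\[
\Sigma^*=\sigma^2+\beta^2\Big\{\frac1{I_X}+\frac{\var X-1/I_X}{1+\lambda}\Big\},\qquad\lambda=\sum_s\lambda_s.
\]
For uniform or exponential $X$, not knowing the translations costs nothing. For normal $X$ it costs the whole gain.
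\end{example}

The linear domain-shift simulation of \citet{mppi} is of the second kind. There $X$ is standard bivariate normal, $Y=1+1.2X_1+1.2X_2+\varepsilon$ with $\var\varepsilon=49$, $\lambda=12$, and the maps are coordinatewise location--scale. With known maps the bound is $49+2.88/13\approx49.22$, below the reported MPPI value $50.04$. With unknown maps, $X_1,X_2\in\cS_\tau$ and the bound is $51.88$, the classical variance. No fully regular estimator that must learn the maps from these samples reaches the oracle variance of their Theorem~5. Their negligible-bias assumption therefore cannot be dropped without changing the limiting covariance.

\section{Discussion}\label{sec:disc}

\subsection{Scope of the Results}

The theory is first order, with $p$ and the list of types fixed. It gives no rate for the convergence to $\Sigma_n^*$, which depends on the order of the dictionary, and U-statistics of high degree are costly to compute. We report no numerical experiments. Theorems~\ref{th:clt} and~\ref{th:main} hold for all source sizes, but the lower bounds for regular estimators assume $\sum_sN_s=O(n)$. Beyond that range we prove only that no linear correction by contrasts does better (Lemma~\ref{lem:cr}). Shifts described by a density ratio, the subject of Theorem~4 of \citet{mppi}, are not treated.

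\subsection{Future Work}

It would be useful to extend the lower bound to $\sum_sN_s/n\to\infty$. We also do not know the exact bound when there are many small sources, the group is not amenable, and the transformations are known not to depend on the data.

\appendix
\section{Technical Lemmas}

Let $U_Nk$ be the U-statistic of a symmetric square-integrable function $k$ of $m\le N$ observations. Then $D(U_Nk)=Dk$ and
\begin{equation}\label{eq:grad}
\cov\Big(U_Nk,\sum_{i\le N}h(O_i)\Big)=\langle Dk,h\rangle\qquad(h\in L_0^2).
\end{equation}
In the decomposition of \citet{hoeffding}, passing from $k$ to $U_Nk$ multiplies the variance of the component of order $r$ by $\binom mr/\binom Nr\le(m/N)^r$. Hence
\begin{equation}\label{eq:hoeff}
\|Dk\|^2\le N\var(U_Nk)\le m\var k,\qquad
\var\Big(U_Nk-\frac1N\sum_{i\le N}Dk(O_i)\Big)\le\frac{m^2}{N^2}\var k .
\end{equation}
We call the elements of $L^2(\cI_{\tau,m})$ \emph{$L^2$-kernels} and define their contrasts by \eqref{eq:contrast}. By \eqref{eq:hoeff},
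\begin{equation}\label{eq:varC}
n\var C(k)\le m\var k+m\var k/\Lambda_n(\tau,m),
\end{equation}
where the two terms bound the target part and the source part.

For $h\in L_0^2$, the $L^2$-kernel $\kappa_m=m^{-1}\E\{\sum_{i\le m}h(O_i)\mid\cI_{\tau,m}\}$ satisfies
\begin{equation}\label{eq:kappa}
D\kappa_m=\Gamma_{\tau,m}h,\qquad
m\var\kappa_m=\langle h,\Gamma_{\tau,m}h\rangle=\sup_k\{2\langle Dk,h\rangle-m\var k\}
\end{equation}
by \eqref{eq:grad}. The supremum is over kernels of type $\tau$ and degree $m$.

Throughout, $u\in\R^p$ is arbitrary, $\varphi=u^\top\psi$ and $\bar\varphi=u^\top\bar\psi$. Then
\[
u^\top\Omega_n^*u=\sup_{h\in L_0^2}\Phi_n(h),\qquad \Phi_n(h)=2\langle\varphi,h\rangle-\langle h,(I+\cJ_n)h\rangle .
\]

\begin{lemma}\label{lem:mono}
As $m\to\infty$, $\Gamma_{\tau,m}$ increases and converges strongly to $\Pi_\tau$.
\end{lemma}

\begin{proof}
Replacing $k$ by $U_{m+1}k$ in \eqref{eq:kappa} and using \eqref{eq:hoeff} gives monotonicity; compare the monotonicity of Pitman estimators in \citet{kagan}. The set $\{Dk\}$ is linear because $U_N$ raises degrees without changing $Dk$. By \eqref{eq:kappa}, $\Gamma_{\tau,m}$ vanishes on $\cH_\tau^\perp$, so $\Gamma_{\tau,m}\preceq\Pi_\tau$. For $h=Dk$,
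\[
\langle h,\Gamma_{\tau,N}h\rangle\ge2\|h\|^2-N\var(U_Nk)\to\|h\|^2 .
\]
Thus $\|(\Pi_\tau-\Gamma_{\tau,N})h\|^2\le\langle h,(\Pi_\tau-\Gamma_{\tau,N})h\rangle\to0$ on a dense subset of $\cH_\tau$. The operators are contractions, so the convergence holds everywhere.
\end{proof}

Let $\cI^{(s)}$ be the copy of $\cI_{\tau(s),N_s}$ for source $s$, and put $H_s=\sum_ih(O_i^{(s)})$. The score of the latent data and its invariant part are
\[
F_n(h)=\frac1{\sqrt n}\Big\{\sum_{i\le n}h(O_i)+\sum_sH_s\Big\},\qquad
\wt F_n(h)=\frac1{\sqrt n}\Big\{\sum_{i\le n}h(O_i)+\sum_s\E(H_s\mid\cI^{(s)})\Big\}.
\]
Note that $\var\wt F_n(h)=\langle h,(I+\cJ_n)h\rangle$.

\begin{lemma}\label{lem:cr}
Every finite linear combination $C$ of contrasts of $L^2$-kernels satisfies $n\var(\bar\varphi-C)\ge u^\top\Omega_n^*u$.
\end{lemma}

\begin{proof}
Each $U^{(s)}k$ is $\cI^{(s)}$-measurable, and the source weights in \eqref{eq:contrast} sum to one. So \eqref{eq:grad} gives $\cov(C,\wt F_n(h))=0$. Hence $\sqrt n(\bar\varphi-C)$ has covariance $\langle\varphi,h\rangle$ with $\wt F_n(h)$, and its variance is at least $\Phi_n(h)$.
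\end{proof}

The next lemma shows that finitely many kernels nearly attain this bound. Every subsequence has a further subsequence that meets its hypothesis, by a diagonal argument.

\begin{lemma}\label{lem:approx}
Suppose $\Lambda_n(\tau,m)\to\Lambda(\tau,m)\in[0,\infty]$ for all $\tau$ and $m$. Then $u^\top\Omega_n^*u$ has a limit $\omega$, and the following hold.
\begin{enumerate}
\item[(a)] There is $h^*\in L_0^2$ with $\lim\Phi_n(h^*)\ge\omega$.
\item[(b)] For each $\epsilon>0$ there are finitely many fixed $L^2$-kernels, each with $\Lambda(\tau,m)>0$, and combinations $C_n$ of their contrasts with bounded coefficients, such that $\limsup n\var(\bar\varphi-C_n)\le\omega+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Gamma_{\tau,0}=0$ and $\Delta_{\tau,m}=\Gamma_{\tau,m}-\Gamma_{\tau,m-1}\succeq0$. Then $\cJ_n=\sum_{\tau,m}\Lambda_n(\tau,m)\Delta_{\tau,m}$. For integers $r\ge1$ define
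\[
\cJ^r=\sum_\tau\sum_{m\le r}\min\{\Lambda(\tau,m),r\}\Delta_{\tau,m},\qquad
h_r=(I+\cJ^r)^{-1}\varphi,\qquad \omega_r=\langle\varphi,h_r\rangle .
\]
The $\cJ^r$ increase, so the $\omega_r$ decrease to a limit $\omega$. We prove (a) and (b) for this $\omega$. Together with Lemma~\ref{lem:cr}, they imply $u^\top\Omega_n^*u\to\omega$.

(a) Since $\|h_r\|\le\|\varphi\|$, a subsequence of $h_r$ has a weak limit $h^*$. For $r\ge r'$,
\[
\omega_r\le2\langle\varphi,h_r\rangle-\langle h_r,(I+\cJ^{r'})h_r\rangle .
\]
The right side is weakly upper semicontinuous in $h_r$. Letting $r\to\infty$ and then $r'\to\infty$ gives
\[
\omega\le2\langle\varphi,h^*\rangle-\|h^*\|^2-\sum_{\tau,m}\Lambda(\tau,m)\langle h^*,\Delta_{\tau,m}h^*\rangle,
\]
with $\infty\cdot0=0$. In particular $\langle h^*,\Delta_{\tau,m}h^*\rangle=0$ whenever $\Lambda(\tau,m)=\infty$. The remaining $\Lambda_n(\tau,m)$ are bounded uniformly in $n$ and $m$, since they are nonincreasing in $m$. Also $\sum_m\langle h^*,\Delta_{\tau,m}h^*\rangle\le\|h^*\|^2$. By dominated convergence, $\langle h^*,\cJ_nh^*\rangle$ tends to the displayed sum.

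(b) Take $r$ larger than every finite value of $\Lambda$, with $\omega_r\le\omega+\epsilon$. We suppress $\tau$ in the notation. For each type, let $a$ be the number of $m\le r$ with $\Lambda(m)=\infty$, and let $b$ be the number with $\Lambda(m)>0$. Build $\kappa_m$ from $h_r$ as in \eqref{eq:kappa}, set $\kappa_0=0$ and $C(\kappa_0)=0$, and define
\[
C_n=\sum_\tau\Big\{r\,C(\kappa_a)+\sum_{a<m\le b}\Lambda_n(m)\,C(\kappa_m-U_m\kappa_{m-1})\Big\}.
\]
The H\'ajek projection of the target part of $\bar\varphi-C_n$ tends to $\varphi-\cJ^rh_r=h_r$. By \eqref{eq:hoeff}, $n$ times the variance of that part tends to $\|h_r\|^2$. The source part of $\sqrt n\,C(\kappa_a)$ tends to zero in $L^2$ by \eqref{eq:varC}.

The other source terms telescope. A source with $N_s>a$ contributes
\[
(N_s/n)\,U_{N_s}(\kappa_d-U_d\kappa_a),\qquad d=\min(N_s,b).
\]
By \eqref{eq:grad} and \eqref{eq:kappa}, $d\cov(\kappa_d,U_d\kappa_a)=\langle h_r,\Gamma_ah_r\rangle$. By \eqref{eq:hoeff}, $d\var(U_d\kappa_a)$ is at most the same number. Therefore
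\[
N_s\var\{U_{N_s}(\kappa_d-U_d\kappa_a)\}\le d\var(\kappa_d-U_d\kappa_a)\le\langle h_r,(\Gamma_d-\Gamma_a)h_r\rangle .
\]
Summing over the independent sources, $n$ times the variance of these terms is at most
\[
\sum_\tau\sum_{a<m\le b}\Lambda_n(m)\langle h_r,\Delta_mh_r\rangle\le\langle h_r,\cJ^rh_r\rangle+o(1).
\]
The total is at most $\langle h_r,(I+\cJ^r)h_r\rangle+o(1)=\omega_r+o(1)$.
\end{proof}

The next lemma says that a transformation rule can erase whatever the invariant sets do not see. We use the duality theorem of \citet{kellerer}. For probability measures $\sigma_+,\sigma_-$ on a Polish space $M$ and an analytic set $E\subset M^2$, the supremum of the probability of $E$ over their couplings equals
\[
\inf\{\sigma_+(A)+\sigma_-(B):\ A,B\text{ Borel},\ E\subset(A\times M)\cup(M\times B)\}.
\]

\begin{lemma}\label{lem:erase}
Let a Polish group $G$ have a Borel action on a standard Borel space $M$. Let $\sigma_1,\dots,\sigma_q$ be finite signed measures that vanish on the invariant Borel sets, and let $\epsilon>0$. There is a rule for drawing $g\in G$ given $z\in M$ such that the image of each $\sigma_j$ under $z\mapsto gz$ has total variation norm at most $\epsilon$. If $G$ is locally compact and amenable, $g$ can be drawn independently of $z$.
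\end{lemma}

\begin{proof}
A rule does not increase total variation and preserves the measure of invariant sets. Composing rules therefore reduces the problem to $q=1$. After rescaling, $\sigma_1=\sigma_+-\sigma_-$ for mutually singular probability measures.

The orbit relation $E$ is analytic. Suppose $E\subset(A\times M)\cup(M\times B)$. Then $GA^c$ and $GB^c$ are disjoint invariant analytic sets. Alternately apply Lusin's separation theorem and saturate under $G$, and take the union of the resulting sets. This gives an invariant Borel set $R$ with $A^c\subset R\subset B$. Hence
\[
\sigma_+(A)+\sigma_-(B)\ge\sigma_+(R^c)+\sigma_-(R)=1 .
\]
By duality there are $Z\sim\sigma_+$ and $Z'\sim\sigma_-$ lying in one orbit with probability at least $1-\epsilon/4$. The Jankov--von Neumann selection theorem \citep[Theorem 18.1]{kechris} gives a random $\gamma\in G$ with $\gamma Z=Z'$ on that event. Put $\gamma$ equal to the identity elsewhere.

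Choose a Borel set that carries $\sigma_+$ and is $\sigma_-$-null. On it, draw $g$ from the law of $\gamma$ given $Z=z$. Off it, use the identity. The image of $\sigma_1$ is the law of $\gamma Z$ minus the law of $Z'$, which has norm at most $\epsilon/2$.

If $G$ is locally compact and amenable, Reiter's condition gives probability measures $\rho_i$ on $G$ with $\|\rho_i\gamma-\rho_i\|\to0$ for every $\gamma$. Draw $g\sim\rho_i$ independently. The laws of $gZ$ and $g\gamma Z$ differ in norm by at most $\E\|\rho_i\gamma-\rho_i\|$, which is below $\epsilon/2$ for large $i$. The laws of $g\gamma Z$ and $gZ'$ differ by at most $\epsilon/2$.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $T_n\dto T$, and let $F_n$ be centered and bounded in $L^2$.
\begin{enumerate}
\item[(a)] Suppose $F_n\dto\mathcal N(0,\sigma^2)$. Suppose that for each $t>0$ there are alternatives with log likelihood ratio $tF_n-t^2\sigma^2/2+o_p(1)$ under which $T_n\dto T+tb$. Then, for every bounded $\chi$ with a bounded continuous derivative,
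\begin{equation}\label{eq:stein}
\cov(\chi(T_n),F_n)\to b\,\E\chi'(T).
\end{equation}
\item[(b)] If \eqref{eq:stein} holds for all such $\chi$, then $\var T\ge2b-\limsup\var F_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take any subsequence along which $(T_n,F_n)\dto(T,F)$. Le Cam's third lemma \citep[Theorem 6.6]{vdv} gives
\[
\E\chi(T+tb)=\E\{\chi(T)e^{tF-t^2\sigma^2/2}\}.
\]
Differentiating at $t=0$ yields $b\,\E\chi'(T)=\E\{\chi(T)F\}$. By uniform integrability, this is the limit of the covariance along the subsequence.

(b) For $\chi(x)=r\tanh(x/r)$, which is $1$-Lipschitz, we obtain
\[
2b\,\E\chi'(T)\le\var\chi(T)+\limsup\var F_n\le\var T+\limsup\var F_n .
\]
Let $r\to\infty$.
\end{proof}

\section{Proofs of Theorems \ref{th:clt}--\ref{th:lower}}

Assumption~\ref{as:loss}, convexity and the implicit function theorem give
\begin{equation}\label{eq:path}
\theta(\cP_{n,h})=\theta^*-n^{-1/2}\bA^{-1}\E_{\cP}(\psi h)+o(n^{-1/2}).
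\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
By invariance we may take every $g_s$ to be the identity. All expectations, including $\bB$, $\bV$ and $D$, are under $\cP_{n,h}$. The notation $\wt O(a_n)$ means $O(L^ca_n)$ for a constant $c$, and likewise for $\wt O_p$. We analyze $\wh\bW$ before the reset, which will turn out to occur with vanishing probability.

\emph{Step 1: the classical estimator.} Under $\cP$, the standard theory of convex M-estimation gives $\wh\bA\xrightarrow{p}\bA$, $\wh\Omega_0\xrightarrow{p}\cov_\cP(\psi)$ and
\[
\wh\theta^{(0)}-\theta^*=-\bA^{-1}\bar\psi+o_p(n^{-1/2}),\qquad
\frac1n\sum_i\|\wh\psi_i-\psi(O_i)\|=O_p(n^{-1/2}).
\]
These statements concern only the target sample, so by contiguity they hold under $\cP_{n,h}$. By \eqref{eq:path},
\[
\wh\theta^{(0)}-\theta(\cP_{n,h})=-\bA^{-1}(\bar\psi-\E\psi)+o_p(n^{-1/2}).
\]

\emph{Step 2: the weights.} In \eqref{eq:overlap}, $\sum_{r\ge1}p_{N,jl}(r)\le L^2/N$. Each entry of $\bV$ is therefore a combination of the differences $q_{jl}(r)-q_{jl}(0)$ with nonnegative coefficients of sum at most $L^2+L^3$. By \eqref{eq:hoeff}, each $q_{jl}(r)$ is estimated without bias and with variance at most $2L/n$. Removing negative eigenvalues does not increase the Frobenius distance to $\bV$. Thus $\|\bV\|=\wt O(1)$ and $\|\wh\bV-\bV\|=\wt O_p(n^{-1/2})$.

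Replacing $\wh\psi_i$ by $\psi(O_i)-\E\psi$ changes each row of $\wh\bB$ by $O_p(Ln^{-1/2})$, since $\E\psi=O(n^{-1/2})$. The resulting U-statistic is unbiased for that row of $\bB$ and has variance $O(L^2/n)$. Thus $\|\bB\|=\wt O(1)$ and $\|\wh\bB-\bB\|=\wt O_p(n^{-1/2})$. For $\bW=(\bV+L^{-1}I)^{-1}\bB$ we get $\|\bW\|=\wt O(1)$ and
\[
\wh\bW-\bW=(\wh\bV+L^{-1}I)^{-1}\{\wh\bB-\bB-(\wh\bV-\bV)\bW\}=\wt O_p(n^{-1/2}).
\]

Put $\xi_n=\sqrt n(\bar\psi-\E\psi-\bW^\top\bC)$. It has mean zero and covariance
\[
\Omega_{n,h}=\cov(\psi)-2\bB^\top\bW+\bW^\top\bV\bW\preceq\cov(\psi).
\]
Hence $\sqrt n\,\bW^\top\bC=O_p(1)$. Also $\sqrt n\|\bC\|=\wt O_p(1)$, because $\E\bC=0$. It follows that
\begin{equation}\label{eq:expand}
\sqrt n\{\wh\theta-\theta(\cP_{n,h})\}=-\bA^{-1}\xi_n+o_p(1),\qquad \wh\Omega-\Omega_{n,h}\xrightarrow{p}0 .
\end{equation}
The matrix $\wh\Omega$ is a function of the target sample. Contiguity therefore also gives $\wh\Omega-\Omega_{n,0}\xrightarrow{p}0$ under $\cP_{n,h}$, so $\Omega_{n,h}-\Omega_{n,0}\to0$. By Lemma~\ref{lem:cr}, $\Omega_{n,0}\succeq\Omega_n^*$. Assumption~\ref{as:pd} then keeps the eigenvalues of $\Omega_{n,h}$ away from zero, and the reset has vanishing probability.

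\emph{Step 3: normality.} Replace the U-statistics of the target, and of the sources with $N_s>n^{1/4}$, by their linear approximations in \eqref{eq:hoeff}. At most $n^{3/4}\Lambda_n(\tau_j,m_j)$ such sources enter $C(k_j)$. The change in $\sqrt n\,C(k_j)$ thus has second moment at most $L^2/n+L^3n^{-1/4}$, and the change in $\xi_n$ tends to zero in $L^2$.

What remains is a sum of independent centered vectors. A target observation contributes $n^{-1/2}\{\psi(O_i)-\E\psi\}$ plus a vector bounded by $\wt O(n^{-1/2})$. An observation in a linearized source contributes a vector bounded by $\wt O(n^{-1/2})$. Any other source, taken as a whole, contributes a vector bounded by $\wt O(N_sn^{-1/2})=\wt O(n^{-1/4})$. These bounds are deterministic and uniform. Since $\cP_{n,h}\le2\cP$ eventually, $\|\psi\|^2$ is uniformly integrable, and Lindeberg's condition holds. So $\xi_n\dto\mathcal N(0,\Omega)$ along every subsequence on which $\Omega_{n,h}\to\Omega$. With \eqref{eq:expand}, this proves the theorem.
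\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By the preceding proof, it suffices to show that $u^\top(\Omega_{n,0}-\Omega_n^*)u\to0$ for each $u$. This quantity is nonnegative. Work under $\cP$, along a subsequence as in Lemma~\ref{lem:approx}. The vector $\bW u$ attains the minimum below, so
\[
u^\top\Omega_{n,0}u\le\min_w\{n\var(\bar\varphi-w^\top\bC)+\|w\|^2/L\}.
\]
Take $C_n$ from Lemma~\ref{lem:approx}(b). By Assumption~\ref{as:dict}, approximate each of its $L^2$-kernels by a constant plus a finite combination of dictionary kernels of the same type and degree. Constants have zero contrast. By \eqref{eq:varC} and $\Lambda(\tau,m)>0$, this changes $\sqrt n\,C_n$ by an arbitrarily small amount in $L^2$, uniformly for large $n$. The finitely many dictionary kernels used are eventually active. Their coefficients are bounded, so the penalty tends to zero. Hence $\limsup u^\top\Omega_{n,0}u\le\omega=\lim u^\top\Omega_n^*u$.
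\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $h_1,h_2,\dots$ be bounded functions that are dense in $L_0^2$. For a direction $h$ and a source $s$, define a signed measure on $\cZ_{\tau(s)}^{N_s}$ by
\[
\sigma_{s,h}(B)=\E\big[\{H_s-\E(H_s\mid\cI^{(s)})\}\,1\{(Z_i^{(s)})_{i\le N_s}\in B\}\big].
\]
The first factor is symmetric in the observations, so the indicator may be symmetrized. If $B$ is invariant, the symmetrized indicator is a kernel and $\sigma_{s,h}(B)=0$. By Lemma~\ref{lem:erase}, choose the rule of source $s$ so that the images of $\sigma_{s,h_1},\dots,\sigma_{s,h_n}$ have norm at most $1/S$. In the amenable case choose it independent of the data. The datasets are independent, so every bounded statistic $\phi$ of the observed data satisfies
\begin{equation}\label{eq:erased}
|\cov(\phi,F_n(h_j)-\wt F_n(h_j))|\le n^{-1/2}\sup|\phi|\qquad(j\le n).
\end{equation}

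Let $\wt\theta$ be regular under these rules, and put $T_n=-\sqrt n\,u^\top\bA(\wt\theta-\theta^*)$. Then $T_n\dto T$ with $\var T=u^\top\bA\Sigma\bA u$. By \eqref{eq:path}, $T_n\dto T+t\langle\varphi,h_j\rangle$ under $\cP_{n,th_j}$.

Pass to a subsequence as in Lemma~\ref{lem:approx}. Along it, $\sum_sN_s/n$ has a finite limit $\lambda$. The rules are the same under the null and the alternatives. The log likelihood ratio of the target data, the latent data and the transformations is therefore $tF_n(h_j)-t^2\sigma^2/2+o_p(1)$, where $\sigma^2=(1+\lambda)\|h_j\|^2$ and $F_n(h_j)\dto\mathcal N(0,\sigma^2)$. Lemma~\ref{lem:regular}(a) gives \eqref{eq:stein} for $F_n(h_j)$, with $b=\langle\varphi,h_j\rangle$. By \eqref{eq:erased} it also holds for $\wt F_n(h_j)$. Lemma~\ref{lem:regular}(b) gives $\var T\ge\liminf\Phi_n(h_j)$.

The operators $\cJ_n$ are uniformly bounded, so we may let $h_j$ approach $h^*$ from Lemma~\ref{lem:approx}(a). This yields $u^\top\bA\Sigma\bA u\ge\omega=u^\top\bA\Sigma^*\bA u$.
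\end{proof}

\section{Proof of Theorem \ref{th:affine}}

We drop $\tau$ in Steps 1--3. We use the convergence of types theorem of \citet{billingsley}. If $\nu_m$ and $g_m\nu_m$ both converge weakly to a law $\nu$ that is not concentrated on a hyperplane, then the invertible affine maps $g_m$ are relatively compact in the affine group, and every limit preserves $\nu$. In particular $K$ is compact.

\emph{Step 1: each $\zeta\in\cS$ is the score of a path in the orbit of $\nu$.} Take $v$ as in \eqref{eq:ibp}, and put $\phi_t=\exp(tv)\in G$ and $\nu_t=\phi_t\nu$. For $a\in C_c^\infty$,
\begin{equation}\label{eq:flow}
\frac d{dt}\nu(a\circ\phi_t)=\nu\{v\cdot\nabla(a\circ\phi_t)\}=\nu(\zeta\;a\circ\phi_t).
\end{equation}
The integrated identity is an equality of finite signed measures. So for each Borel set $B$, $\nu_t(B)$ is absolutely continuous in $t$, with derivative $\nu(\zeta1\{\phi_t\in B\})$. Differentiate $(\nu_t(B)+\epsilon)^{1/2}$, apply Cauchy--Schwarz twice, and let $\epsilon\downarrow0$. This gives
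\[
\big\{\nu_t(B)^{1/2}-\nu(B)^{1/2}\big\}^2\le\frac t4\int_0^t\nu(\zeta^21\{\phi_r\in B\})\,dr .
\]
The squared Hellinger distance is the supremum, over finite partitions, of the sum of the left side. Hence $w_t=(d\nu_t^{1/2}-d\nu^{1/2})/t$ has norm at most $\|\zeta\|/2$. For $a\in C_c^\infty$,
\[
2\int a\,w_t\,d\nu^{1/2}=\frac{\nu_t(a)-\nu(a)}t-t\int a\,w_t^2\to\nu(\zeta a)\qquad(t\downarrow0).
\]
By density, the convergence of the left side extends to $a=\zeta$. With the norm bound, this gives $\|w_t-\frac12\zeta\,d\nu^{1/2}\|\to0$.

For any kernel $k$, the integral $\nu_t^{\otimes m}(k)$ is constant in $t$, so $\langle Dk,\zeta\rangle=0$. Also $Dk\circ\gamma=Dk$ for $\gamma\in K$. This proves the inclusion $\subset$ in (i).

\emph{Step 2: if $h\in C_c^\infty$ is $K$-invariant and $\nu(v\cdot\nabla h)=0$ for all $v\in\mathfrak g$, then $h-\nu(h)\in\cH$.} By \eqref{eq:flow} with $\zeta=0$, any $v$ with $\nu(v\cdot\nabla a)=0$ for all $a\in C_c^\infty$ lies in the Lie algebra of $K$. Let $\mathfrak m$ be a complement of that algebra in $\mathfrak g$. We can then fix a finite vector $a$ of $C_c^\infty$ functions such that $v\mapsto\nu(v\cdot\nabla a)$ is injective on $\mathfrak m$.

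For $\bz\in\cZ^m$, let $\nu_\bz$ be its empirical measure and put $M_m(\bz)=\sqrt m(\nu_\bz-\nu)(h)$. Let $\beta$ be the bounded Lipschitz metric. Choose $\delta_m\to0$ so slowly that $\beta(\nu_\bz,\nu)<\delta_m$ with $\nu^{\otimes m}$-probability tending to one. For $c>0$ define the open symmetric set
\[
B_m=\Big\{\bz:\ \beta(\nu_\bz,\nu)<\delta_m,\ \ \sqrt m\sup_{\gamma\in K}\|(\nu_\bz-\nu)(a\circ\gamma)\|<c\Big\}.
\]
The functions $a\circ\gamma$ are Lipschitz in a bounded finite-dimensional index, so they form a Donsker class \citep[Example 19.7]{vdv}. Hence $\limsup_m\nu^{\otimes m}(B_m^c)\to0$ as $c\to\infty$.

We claim that, for fixed $c$,
\begin{equation}\label{eq:osc}
\epsilon_m=\sup\{|M_m(g\bz)-M_m(\bz)|:\ g\in G,\ \bz\in B_m,\ g\bz\in B_m\}\to0 .
\end{equation}
Take any sequence of such pairs $(g_m,\bz_m)$. By convergence of types, $g_m$ tends to an element of $K$ along a subsequence. The map $(v,\gamma)\mapsto\exp(v)\gamma$ from $\mathfrak m\times K$ to $G$ is a local diffeomorphism at points with $v=0$. So $g_m=\exp(v_m)\gamma_m$ with $v_m\to0$ in $\mathfrak m$ and $\gamma_m$ convergent in $K$. The measures $\gamma_m\nu_{\bz_m}$ converge weakly to $\nu$. For $b\in C_c^\infty$, Taylor's formula gives
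\[
\nu_{g_m\bz_m}(b)-\nu_{\bz_m}(b\circ\gamma_m)=\nu(v_m\cdot\nabla b)+o(\|v_m\|).
\]
For $b=a$, the left side is $O(m^{-1/2})$ by the definition of $B_m$. Injectivity gives $\|v_m\|=O(m^{-1/2})$. For $b=h$, the left side is $m^{-1/2}\{M_m(g_m\bz_m)-M_m(\bz_m)\}$ and the right side is $o(m^{-1/2})$. This proves \eqref{eq:osc}.

Define $\wt k_m(\bz)=\inf\{M_m(g\bz):g\in G,\ g\bz\in B_m\}$, with $\inf\emptyset=\infty$, and clip it to $[-r,r]$. This function is symmetric and invariant. It is upper semicontinuous because $B_m$ is open, so it is a kernel. On $B_m$ it is within $\epsilon_m$ of the clipped $M_m$. Therefore
\[
\|\wt k_m-M_m\|_2\le\epsilon_m+2r\,\nu^{\otimes m}(B_m^c)^{1/2}+\|M_m1\{|M_m|>r\}\|_2 .
\]
The fourth moments of $M_m$ are bounded. Choosing $r$, then $c$, then $m$ large makes the right side arbitrarily small. Finally, $DM_m=\sqrt m\{h-\nu(h)\}$, so \eqref{eq:hoeff} gives
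\[
\|D(\wt k_m/\sqrt m)-\{h-\nu(h)\}\|\le\|\wt k_m-M_m\|_2 .
\]

\emph{Step 3: the reverse inclusion in (i).} Let $\zeta$ belong to the right side of (i) and be orthogonal to $\cH$. We show that $\zeta=0$. Work on the space of $K$-invariant $C_c^\infty$ functions. By Step 2, the functional $h\mapsto\nu(\zeta h)$ vanishes wherever all the functionals $h\mapsto\nu(v\cdot\nabla h)$, $v\in\mathfrak g$, vanish. These form a finite-dimensional space, so it equals one of them, say that of $v$.

For arbitrary $a\in C_c^\infty$, put $\bar a=\int_Ka\circ\gamma\,d\gamma$ and $\bar v=\int_K\mathrm{Ad}_\gamma v\,d\gamma\in\mathfrak g$, using Haar probability measure. We have $v\cdot\nabla(a\circ\gamma)=\{(\mathrm{Ad}_\gamma v)\cdot\nabla a\}\circ\gamma$, and both $\nu$ and $\zeta$ are $K$-invariant. Hence
\[
\nu(\zeta a)=\nu(\zeta\bar a)=\nu(v\cdot\nabla\bar a)=\nu(\bar v\cdot\nabla a).
\]
Thus $\zeta\in\cS$. Since also $\zeta\perp\cS$, we get $\zeta=0$.

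\emph{Step 4: proof of (ii).} By Lemma~\ref{lem:mono}, $\cJ_n$ converges strongly to $\cJ=\sum_s\lambda_s\Pi_{\tau(s)}$. The resolvent identity gives $\Sigma_n^*\to\Sigma^*$.

Composing the estimator with the fixed maps $g_s$, we may assume that they are identities. Define $T_n$ and $T$ as in the proof of Theorem~\ref{th:lower}. For $h\in L_0^2$ and $\zeta_s\in L_0^2(\nu_{\tau(s)})$, put
\[
F_n(h,\zeta_1,\dots,\zeta_S)=\frac1{\sqrt n}\Big\{\sum_ih(O_i)+\sum_s\sum_i\zeta_s(Z_i^{(s)})\Big\}.
\]
Let $\mathcal T$ be the set of tuples for which this $F_n$ satisfies \eqref{eq:stein} with $b=\langle\varphi,h\rangle$. It is a linear space. It is closed, because $\|F_n\|_2$ is at most a constant times the norm of the tuple.

Let $E_s$ be conditional expectation given $\pi_{\tau(s)}(X)$. Paths with scores are locally asymptotically normal \citep[Lemma 25.14]{vdv}. By full regularity and Lemma~\ref{lem:regular}(a), $\mathcal T$ therefore contains the following tuples.
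\begin{enumerate}
\item $(h,E_1h,\dots,E_Sh)$ for bounded $h$, from $\cP_{n,th}$ with unchanged transformations.
\item The same tuple with $E_sh$ replaced by $(E_sh)\circ\gamma^{-1}$, from taking $g_{s,n}=\gamma\in K_{\tau(s)}$.
\item The tuple whose only nonzero entry is $\zeta_s\in\cS_{\tau(s)}$, from taking $g_{s,n}=\exp(tv/\sqrt n)$ in Step 1.
\end{enumerate}
By (i), the differences $\zeta-\zeta\circ\gamma^{-1}$ and the space $\cS_{\tau(s)}$ span a dense subspace of $L_0^2(\nu_{\tau(s)})\ominus\cH_{\tau(s)}$. For a trivial group this complement is zero. So $\mathcal T$ contains every tuple whose only nonzero entry lies in that complement. The function $E_sh-\Pi_{\tau(s)}h$ lies there, and hence
\[
(h,\Pi_{\tau(1)}h,\dots,\Pi_{\tau(S)}h)\in\mathcal T\qquad\text{for all }h\in L_0^2 .
\]
Lemma~\ref{lem:regular}(b) gives $\var T\ge2\langle\varphi,h\rangle-\langle h,(I+\cJ)h\rangle$. Taking $h=(I+\cJ)^{-1}\varphi$ yields $u^\top\bA\Sigma\bA u\ge u^\top\bA\Sigma^*\bA u$. \qed

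\end{document}
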